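# The Limits of Sidestepping: Calibration with Few Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Valiant obtained the first super-$\sqrt T$ lower bound for sequential calibration. Their adversary changes the bias of its coin only between long epochs, guided by a game called Sign-Preservation. We determine how much this approach can yield when the number of epochs is at most a small power of the horizon.

We show that $k^\alpha$ rounds on $k$ cells preserve $k^{\beta+o(1)}$ signs, where, with $L=\log_2(1/\alpha)$ and $\alpha\to0$,
$$\beta=\alpha-\frac{\alpha}{L+\log_2L+\log_2e+o(1)}.$$
The coefficient of $\log_2L$ was previously known only to lie between $1$ and $4$.

We then show that the minimax calibration error against $S$ epochs is of order $\sqrt{ST}\cdot2^{-j}$, where $\binom{\Theta(\log T)}{j}\approx S$. The upper bound allows hidden, adaptively chosen biases and change points, and the lower bound is oblivious. In particular, the familiar rate $\sqrt{ST}$ is tight up to constants exactly when $S$ is polylogarithmic in $T$.

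## 1 Introduction

A forecaster sees bits $b(1),\dots,b(T)$ in order and announces a probability $p(t)$ before each one. Its *calibration error* after $t$ steps is
$$\mathrm{calerr}(t):=\sum_p|\Delta_p(t)|,\qquad \Delta_p(t):=\sum_{t'\le t:\ p(t')=p}\bigl(b(t')-p\bigr).$$
Foster and Vohra [FV98] showed that an expected error of $O(T^{2/3})$ is achievable, and fair coins force $\Omega(\sqrt T)$.

Qiao and Valiant [QV21] raised the lower bound to $\Omega(T^{0.528})$. Their adversary divides time into $S$ epochs and flips a coin of fixed bias in each. An epoch creates about $\sqrt{T/S}$ error, for a total of $\sqrt{ST}$, but the forecaster can use later epochs to cover up earlier errors. The adversary therefore *sidesteps*: it picks the later biases so that many of the errors cannot be repaired.

We ask what fraction of the $\sqrt{ST}$ error can be protected, by sidestepping or by any other means.

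### 1.1 The Prediction Setting

At step $t$, the adversary picks a bias $q(t)\in[0,1]$ and the forecaster picks $p(t)$ from a finite set. The choices are simultaneous, and both may depend on past bits, past predictions and private randomness. Then $b(t)\sim\mathrm{Ber}(q(t))$ is drawn and revealed. The biases are never revealed.

The adversary *has $S$ epochs* if $q(t)$ changes at most $S-1$ times. Let $\mathrm{Cal}(T,S)$ be the minimax value of $\mathbb E[\mathrm{calerr}(T)]$ against such adversaries. All logarithms are base $2$.

### 1.2 Obstacles Against Tight Bounds

Two informal examples show what an upper bound has to deal with.

**Example 1 (Correlated directions).** Sidestepping resembles a binary search. Each error survives with probability $1/2$, depending on the direction of the next move. If searches are nested, each level of nesting seems to cost another factor $1/2$. However, the adversary can let an outer direction be the majority of $n$ inner ones, which improves the factor to $1/2+\Theta(1/\sqrt n)$. A sharp bound must show that such gains do not accumulate over the levels.

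**Example 2 (Hidden change points).** By predicting slightly below the bias, the forecaster makes its error drift upward. Early in an epoch, though, noise dominates this drift, and the adversary can end the epoch while the error is negative. So the forecaster cannot simply choose the sign of its error. It can only trade a larger error of one sign for a smaller error of the other.

### 1.3 Our Results

Let $J(d,r)$ be the least integer $j\ge0$ with $\binom{\lfloor d\rfloor}{j}\ge r$. We only use it when $\lfloor d\rfloor\ge2\lceil\log r\rceil$, in which case $J(d,r)\le\lceil\log r\rceil$.

**Theorem 1.** *There is a constant $\sigma_0>0$ such that for all $2\le S\le T^{\sigma_0}$,*
$$\Omega\Bigl(\sqrt{ST}\cdot2^{-J(\frac13\log T,\,S)}\Bigr)\le\mathrm{Cal}(T,S)\le O\Bigl(\sqrt{ST}\cdot2^{-J(9\log T,\,S)}\Bigr).$$
*The lower bound holds even for sequences of biases fixed in advance.*

Behind Theorem 1 is a sharper statement about $\mathrm{opt}(k,r)$, the value of Sign-Preservation with $k$ cells and $r$ rounds. The game is recalled in Section 2.

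**Theorem 2.** *For every $\delta\in(0,1)$ there is $\alpha_0>0$ such that for all $2\le r\le k^{\alpha_0}$,*
$$r\cdot2^{-J((1-\delta)\log k,\,r)}\le\mathrm{opt}(k,r)\le8r\cdot2^{-J((1+\delta)\log k,\,r)}.$$

The lower bound in Theorem 2 comes from a known strategy, the refinement of sidestepping due to Dagan et al. [DDF+25]. Our contribution is the matching upper bound, which also holds for their game with reuse.

Following [QV21], call $(\alpha,\beta)$ *admissible* if $\mathrm{opt}(k,\lceil k^\alpha\rceil)=\Omega(k^\beta)$. Let $\beta^*(\alpha)$ be the supremum of such $\beta$.

**Corollary 3.** *Let $L=\log(1/\alpha)$.*

1. *As $\alpha\to0$, $\ \beta^*(\alpha)=\alpha-\alpha/(L+\log L+\log e+o(1))$.*
2. *For small fixed $\alpha$ and all large $T$, $\ \log_T\mathrm{Cal}(T,\lceil T^\alpha\rceil)=\frac{1+\alpha}2-\alpha/(L+\log L+O(1))$.*
3. *In the range of Theorem 1, $\mathrm{Cal}(T,S)=\Theta(\sqrt{ST})$ if and only if $S\le(\log T)^{O(1)}$. The two bounds of Theorem 1 agree up to a constant factor whenever $\log S=O((\log\log T)^2)$.*

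The proofs use two techniques, one for each obstacle.

**High moments.** We sum the $h$-th powers of the survival probabilities for a large $h$. This sum has a bound that does not depend on the number of rounds, and it suppresses every slightly inefficient move. We show that each move that remains significant reveals almost a full bit about where the game ends. Only $\log k$ bits are available.

**Self-checking epochs.** Our forecaster never locates the change points. It acts on an estimate of the bias, watches the errors it creates, and moves to a shorter time scale when one of them misbehaves. This gives a converse to the reduction of [QV21] for epoch-based adversaries, with no logarithmic loss in the main term.

### 1.4 Related Work

Dagan et al. [DDF+25] introduced the game with reuse and broke the $T^{2/3}$ barrier. Better exponents followed in [DF26, Che26]. Noarov [Noa26] and Zou [Zou26] proved that this game determines the worst-case calibration exponent, which lies between $0.58008$ and $0.60791$ [Noa26].

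The closest result to Theorem 2 is [Zou26, Theorem 4], stated for the game with reuse. It shows that, for fixed $j$, the preserved fraction tends to $2^{-j}$ when $\log^jk\ll r\ll\log^{j+1}k$. It also places the denominator in Corollary 3(1) between $L+(1-o(1))\log L$ and $L+(4+o(1))\log L$. We close this gap and find the next term. Equivalently, for large $y$, preserving $r^{1-1/y}$ signs in $r\to\infty$ rounds takes
$$\log k=(1+o(1))\,\frac{2^y}{ey}\,\log r,$$
where the earlier bounds left a factor of $y^{3+o(1)}$.

For $S$ epochs, Huang et al. [HMRZ26] achieve error $\tilde O(\sqrt{ST})$; see also [LLR26]. Theorem 1 improves this rate polynomially when $S$ is a power of $T$.

We borrow several tools. The weighted game below, and the geometric mean of survival probabilities, appear in [Noa26, Zou26]. Zou also relates bounds on the game to a moment inequality. Steering the sign of an error by shifting the prediction is from [DDF+25], and controlling observed errors by Ville's inequality is from [Che26]. One subroutine is a variant of Foster's forecaster [Fos99].

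### 1.5 Organization of the Paper

Section 2 states two reductions and a moment inequality, and derives Theorems 1 and 2 from them. Section 3 outlines the proof of the inequality, Section 4 lists open problems, and Section 5 gives the proof. The appendices contain the remaining proofs.

## 2 Detour: Sign-Preservation with Weights

Sign-Preservation lasts at most $r$ rounds. In round $t$, player A either stops or names an unused cell $x_t\in[k]$, and player F writes "$+$" or "$-$" in it. Let $I_t^+$ indicate that all later cells are larger than $x_t$, and let $I_t^-$ indicate that all are smaller. A "$+$" is *preserved* if $I_t^+=1$, and a "$-$" if $I_t^-=1$. Player A maximizes the number of preserved signs and player F minimizes it. The value is $\mathrm{opt}(k,r)$.

In the *weighted game*, A may repeat cells, and F answers $x_t$ with a weight $\lambda_t>0$. The *cost* is
$$\sum_t\bigl(\lambda_tI_t^++\lambda_t^{-1}I_t^-\bigr).$$
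If F writes "$+$" exactly when $\lambda_t\ge1$, the number of preserved signs is at most the cost. This is also true in the game with reuse.

For a random sequence of cells, possibly of random length, the *survival probabilities* of round $t$ are $P_t^\pm:=\mathbb E[I_t^\pm\mid x_1,\dots,x_t]$.

### 2.1 Connection to Binary Prediction

The following reductions are proved in Appendices B and C.

**Theorem 4.** *Let $S\ge2$. Suppose that a random sequence of $S-1$ distinct cells in $[k]$ always has $P_t^\pm\ge\rho$, and that $T\ge Ck^2S^3$ for a large absolute constant $C$. Then every forecaster has expected error $\Omega(\rho\sqrt{ST})$ on some fixed sequence of biases with $S$ epochs.*

**Theorem 5.** *Let $2\le S\le T$ and $k\ge\sqrt T$, and let $r,\Lambda$ be positive integers with $r\Lambda^4\le S$. Suppose that F has a deterministic strategy with weights in $[1/\Lambda,\Lambda]$ whose cost is at most $\eta r$ on every sequence of at most $r$ cells in $[k]$. Then*
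$$\mathrm{Cal}(T,S)=O\bigl((\eta+1/\Lambda)\sqrt{ST}+S\log T\bigr).$$

### 2.2 Bounding the Game Value

The strategy for A is that of [DDF+25].

**Lemma 6.** *For integers $0\le j\le d$, there is a random sequence of $\binom dj$ distinct cells, on a board of at most $2^d\binom dj$ cells, that always has $P_t^\pm\ge2^{-j}$.*

Our main technical result shows that this strategy is extremal.

**Theorem 7.** *For every sufficiently large real $h$ and every random sequence of cells in $[k]$ of bounded length,*
$$\mathbb E\sum_t(P_t^+P_t^-)^{h/2}\le2\exp\Bigl(\bigl(1+O(h^{-1/8})\bigr)\,2^{-h}\log k\Bigr).$$

Hölder's inequality and the minimax theorem turn Theorem 7 into a strategy for F.

**Lemma 8.** *For every $\delta\in(0,1)$ there is $\alpha_0>0$ with the following property. Let $0\le j\le\alpha_0\log k$ be an integer, $r\ge\binom{\lfloor(1+\delta)\log k\rfloor}{j}$ and $\Lambda\ge1$. Then F has a deterministic strategy with weights in $[1/\Lambda,\Lambda]$ whose cost is at most $(2^{2-j}+1/\Lambda)r$ on every sequence of at most $r$ cells in $[k]$.*

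Lemmas 6 and 8 and Corollary 3 are proved in Appendix A.

### 2.3 Proofs of Theorems 1 and 2

Since $r,S\ge2$, taking $\alpha_0$ and $\sigma_0$ small also makes $k$ and $T$ large.

*Proof of Theorem 2.* Apply Lemma 6 with $d=\lfloor(1-\delta)\log k\rfloor$ and $j=J(d,r)$. Since $\binom dj\le d\binom d{j-1}<dr$, the board has at most $k^{1-\delta}dr\le k$ cells. Keep only the first $r$ rounds, which can only increase the survival probabilities. Against any deterministic F, each sign is preserved with probability at least $2^{-j}$. This gives the lower bound.

For the upper bound, apply Lemma 8 with $j=J((1+\delta)\log k,r)-1\le\log r$, and let $\Lambda\to\infty$. ∎

*Proof of Theorem 1.* For the lower bound, apply Lemma 6 with $d=\lfloor\frac13\log T\rfloor$ and $j=J(d,S)$, and keep $S-1$ rounds. The board has at most $T^{1/3}dS\le T^{0.4}$ cells, so Theorem 4 applies with $\rho=2^{-j}$.

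For the upper bound, set
$$k=\lceil\sqrt T\rceil,\quad d=\lfloor1.1\log k\rfloor,\quad j=J(9\log T,S)-1,\quad r=\tbinom dj,\quad\Lambda=2^j.$$
Since $16d\le9\log T$, we have $r\Lambda^4\le\binom{16d}j<S$. Lemma 8 with $\delta=0.1$ supplies the strategy needed in Theorem 5, with $\eta=5\cdot2^{-j}$. The term $S\log T$ is of lower order because $2^j\le S\le T^{\sigma_0}$. ∎

## 3 Overview of the Proof

This section is informal.

### 3.1 The Extremal Strategy

The strategy of Lemma 6 plays a subgame in a narrow interval at the middle of the board. It then flips a coin and continues on the left or the right. The coin halves both survival probabilities of each round in the subgame. So, in the sum of Theorem 7, the subgame is worth about a $2^{-h}$ fraction of a whole game, and it uses up one bit of the board. This suggests that doubling $k$ multiplies the sum by $1+2^{-h}$, which is the rate in Theorem 7.

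### 3.2 Proof Sketch of Theorem 7

We strengthen the statement so that a game has the same form as its subgames: every play ends with an *exit* to the left or the right. We divide the board into $2^n$ blocks and follow the posterior distribution of the block $z$ that contains the last cell.

Rounds whose block is almost certainly $z$ form a game on a board that is $2^n$ times smaller. Apart from a negligible class, every other round lies in an interval $Q$ that is very unlikely to contain $z$. Its sign must then survive both the departure from $Q$ and the final exit. There are three possibilities.

1. The two events together cost noticeably more than a factor $4$. The $h$-th power makes these rounds negligible.
2. The departure from $Q$ reveals something about the final exit, as in Example 1. This happens only $\mathrm{poly}(h)$ times, because the exit probability is a bounded martingale.
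3. Otherwise the departure is a nearly fair coin that nearly determines the side on which $z$ lies. This uses one bit of entropy, so it happens about $n$ times at most.

Each occurrence of the third case contributes about a $2^{-h}$ fraction of a whole game, as in Section 3.1.

## 4 Discussion

**The remaining gap.** Theorem 2 has the exact constant in front of $\log k$, but Theorem 1 does not have the exact constant in front of $\log T$. We conjecture that it is $1/2$. The loss in the upper bound comes from the condition $r\Lambda^4\le S$ in Theorem 5. Our results concern few epochs and do not change the known bounds on the worst-case exponent.

**Efficiency.** Our forecaster knows $S$, and its weights come from the minimax theorem. The forecaster of [HMRZ26] is efficient and does not know $S$. It would be interesting to attain the rate of Theorem 1 with both of these properties.

## 5 Proof of Theorem 7

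Fix a bound $r$ on the length. Throughout, $h$ is sufficiently large, $\varepsilon:=h^{-1/3}$, and all implied constants are absolute.

### 5.1 Random Plays

We let information arrive continuously, so that martingales can be stopped without overshoot.

**Definition 9.** A *play* on $k$ cells consists of:

- a filtration $(\mathcal F_s)_{s\ge0}$ that satisfies the usual conditions and in which all martingales are continuous;
- $\mathcal F_t$-measurable variables $x_t\in[k]\cup\{\bot\}$ for $t\in[r]$;
- an $\mathcal F_\infty$-measurable variable $g\in[0,1]$, thought of as the probability of exiting to the right.

The *rounds* are the times $t$ with $x_t\ne\bot$, and $I_t^\pm$ refers to later rounds only. Write $\mathbb E_s$ and $\Pr_s$ for conditioning on $\mathcal F_s$. Put $g^+=g$, $g^-=1-g$, $g_s=\mathbb E_sg$, and
$$\phi_t:=\bigl(4\,\mathbb E_t[I_t^+g^+]\;\mathbb E_t[I_t^-g^-]\bigr)^{h/2}.$$
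A random set $\mathcal T$ of rounds *contributes* $\mathbb E\sum_{t\in\mathcal T}\phi_t$. All sets below are adapted, meaning that $\{t\in\mathcal T\}\in\mathcal F_t$. Let $X(k)$ be the supremum, over plays on $k$ cells, of the contribution of all rounds.

Any random sequence can be realized on a Brownian filtration: use the increment on $[t-1,t]$ to sample $x_t$ given the earlier cells, padding with $\bot$. Taking $g=1/2$ gives $\phi_t=(P_t^+P_t^-)^{h/2}$. So it suffices to bound $X(k)$.

The function $X$ is nondecreasing, and $X(k)\le r$ because $\phi_t\le1$. Also $X(1)\le1$. Indeed, with one cell, $I_t^+=I_t^-$ indicates the last round and $\phi_t\le\mathbb E_tI_t^+$.

**Lemma 10 (Restriction).** *Let $\sigma\le\tau$ be stopping times. Let $\mathcal T\subseteq[\sigma,\tau)$ be a set of rounds whose cells lie in a fixed interval of $k'$ cells. Let $a^\pm\ge0$ be bounded random variables with $I_t^\pm g^\pm\le a^\pm$ for $t\in\mathcal T$. If $c^\pm>0$ are $\mathcal F_\sigma$-measurable and*
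$$\mathbb E_\tau[a^+]/c^++\mathbb E_\tau[a^-]/c^-\le1,$$
*then $\mathbb E_\sigma\sum_{t\in\mathcal T}\phi_t\le(c^+c^-)^{h/2}X(k')$.*

*Proof.* Form a new play with filtration $(\mathcal F_{s\vee\sigma})$, rounds $\mathcal T$, and exit probability $\tilde g=\mathbb E_\tau[a^+]/c^+$. Its indicators $\tilde I_t^\pm$ are $\mathcal F_\tau$-measurable and satisfy $I_t^\pm g^\pm\le\tilde I_t^\pm a^\pm$. Hence, for $t\in\mathcal T$,
$$\mathbb E_t[I_t^\pm g^\pm]\le\mathbb E_t\bigl[\tilde I_t^\pm\,\mathbb E_\tau a^\pm\bigr]\le c^\pm\,\mathbb E_t[\tilde I_t^\pm\tilde g^\pm].$$
The new play remains a play after conditioning on any event in $\mathcal F_\sigma$. This gives the conditional bound. ∎

We will repeatedly *cut a set $\mathcal T$ into segments*. A segment starts at the first uncovered round $\sigma\in\mathcal T$ and equals $\mathcal T\cap[\sigma,\tau)$, for a stopping time $\tau>\sigma$ that we specify each time. The time intervals of different segments are disjoint.

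**Lemma 11 (Decoupling).** *In a play on $k$ cells, let $\mathcal T$ be a set of rounds at or after a stopping time $\sigma_1$. Let $0\le a_1^\pm\le\dots\le a_r^\pm\le1$ be random variables and let $\theta\ge1/4$ be a constant. Suppose that every $t\in\mathcal T$ satisfies*
$$I_t^\pm g^\pm\le a_t^\pm\qquad\text{and}\qquad4\,\mathbb E_t[a_t^+]\,\mathbb E_t[a_t^-]\le\theta^2.$$
*Then $\mathbb E_{\sigma_1}\sum_{t\in\mathcal T}\phi_t\le3h^4\theta^hX(k)$.*

*Proof.* For $s\ge1$, let $A_s^\pm=\mathbb E_s[a^\pm_{\min(\lfloor s\rfloor,r)}]$. These are right-continuous submartingales with values in $[0,1]$. End a segment when $A^+$ or $A^-$ has risen by at least $h^{-2}$ since time $\sigma$. For either process, summing over the segments gives
$$\mathbb E_{\sigma_1}\sum(A_\tau-A_\sigma)^2\le\mathbb E_{\sigma_1}\sum(A_\tau^2-A_\sigma^2)\le1.$$
So the expected number of segments is at most $1+2h^4$.

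For one segment, let $t^*$ be the largest element of $[r]$ below $\tau$, and put $a^\pm=a^\pm_{t^*}$. By continuity of martingales,
$$\mathbb E_\tau a^\pm=\lim_{s\uparrow\tau}A_s^\pm\le A_\sigma^\pm+h^{-2}.$$
Lemma 10 therefore applies with $c^\pm=2(A_\sigma^\pm+h^{-2})$. Since $c^+c^-\le\theta^2+12h^{-2}$, the segment contributes at most $(1+O(1/h))\theta^hX(k)$. ∎

From now on, fix $k$ and an integer $1\le n\le2^h$. We consider plays on $2^nk$ cells and write $X=X(2^nk)$. A contribution is *negligible* if it is at most $h^{O(1)}e^{-h^{1/3}}X$.

Let $X^*$ be the analogue of $X$ for plays with $g\in[\varepsilon,1-\varepsilon]$.

**Lemma 12.** $X\le(1+O(\varepsilon))X^*$.

*Proof.* The rounds with $|g_t-1/2|>\varepsilon$ are negligible, by Lemma 11 with $a_t^\pm=g^\pm$ and $\theta^2=1-4\varepsilon^2$.

Cut the other rounds into segments that end when $g_s$ reaches $\varepsilon$ or $1-\varepsilon$. Use the proof of Lemma 10 with $a^\pm=g^\pm$ and $c^\pm=1$. The new exit probability is $g_\tau\in[\varepsilon,1-\varepsilon]$, so each segment contributes at most $X^*$.

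By Doob's inequality, a segment is followed by another with probability at most $\varepsilon/(1/2-\varepsilon)\le3\varepsilon$. So $X$ is at most $X^*/(1-3\varepsilon)$ plus a negligible term. Since $X$ is finite, the claim follows. ∎

### 5.2 Classification of Rounds

Fix a play with $g\in[\varepsilon,1-\varepsilon]$. Divide the board into $2^n$ *blocks* of $k$ consecutive cells, and arrange the blocks in a binary tree of *dyadic intervals*. Let $z$ be the block of the last round, or the first block if there are no rounds. Put $\pi_s(Q)=\Pr_s[z\in Q]$.

A dyadic interval $Q$ is *exposed* from the first time that $\pi_s(Q)\ge h^{-14}$. By Doob's inequality, this ever happens with probability at most $h^{14}\Pr[z\in Q]$. So, in expectation, at most $h^{14}$ intervals on each level of the tree are ever exposed.

**Definition 13.** A round $t$ in block $B$ is *settled* if $\pi_t(B)\ge1-\varepsilon$. It is *contested* if it is not settled and $B$ is exposed at time $t$.

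For any other round $t$, let $Q=Q_t$ be the largest dyadic interval that contains $x_t$ and is not yet exposed. Then $\pi_t(Q)<h^{-14}$, and the parent of $Q$ is exposed. Define
$$A_t^+=\mathbb E_t\bigl[g^+\mathbf 1\{\text{no round after }t\text{ is left of }Q\}\bigr],$$
$$A_t^-=\mathbb E_t\bigl[g^-\mathbf 1\{\text{no round after }t\text{ is right of }Q\}\bigr].$$
Let $\xi=\xi_t$ be the first round after $t$ that lies outside $Q$, with $\xi=\infty$ if there is none.

**Definition 14.** Such a round is

- *weak* if $16A_t^+A_t^-\le(1-\varepsilon^2)^2$;
- *correlated* if it is not weak and $\mathbb E_t(g_\xi-g_t)^2\ge h^{-6}$;
- *searching* otherwise.

### 5.3 Auxiliary Lemmas

**Lemma 15.** *The settled rounds contribute at most $X(k)/(1-\varepsilon)$. The contested and weak rounds are negligible.*

*Proof.* The posterior of a block $B$ ever reaches $1-\varepsilon$ with probability at most $\Pr[z\in B]/(1-\varepsilon)$. From that time on, the settled rounds in $B$ contribute at most $X(k)$, by Lemma 10 with $\tau=\infty$, $a^\pm=g^\pm$ and $c^\pm=1$. Summing over $B$ proves the first claim.

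For the contested rounds in $B$, take $a^+=g^+\mathbf 1\{z\ge B\}$ and $a^-=g^-\mathbf 1\{z\le B\}$. Then $a^++a^-\le1-\varepsilon\mathbf 1\{z\ne B\}$, so these rounds have $\mathbb E_t[a^++a^-]\le1-\varepsilon^2$. Apply Lemma 11 with $\theta=1-\varepsilon^2$, starting when $B$ becomes exposed. The total over all blocks is at most $3h^{18}(1-\varepsilon^2)^hX$.

For the weak rounds with $Q_t=Q$, the variables inside the expectations defining $A_t^\pm$ are nondecreasing in $t$. Apply Lemma 11 to them with $\theta=(1-\varepsilon^2)/2$, starting when the parent of $Q$ becomes exposed. The total is at most
$$2nh^{14}\cdot3h^4\cdot2^{-h}(1-\varepsilon^2)^hX,$$
which is negligible because $n\le2^h$. ∎

The next two lemmas share some notation. For a segment starting at round $\sigma$, put $Q=Q_\sigma$ and $\xi=\xi_\sigma$. Let $\mathcal R$ and $\mathcal L$ be the events that $\xi<\infty$ and $x_\xi$ is right or left of $Q$, respectively. Let $\mathcal N=\{\xi=\infty\}$, and note that $\mathcal N\subseteq\{z\in Q\}$. All rounds $t\in[\sigma,\xi)$ lie in $Q$, so they satisfy
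$$I_t^+g^+\le a^+:=g^+\mathbf 1_{\mathcal R\cup\mathcal N},\qquad I_t^-g^-\le a^-:=g^-\mathbf 1_{\mathcal L\cup\mathcal N}.\tag{1}$$

**Lemma 16.** *The correlated rounds are negligible.*

*Proof.* End a segment at $\xi$, or earlier if $\pi_s(Q)$ reaches $h^{-7}$. Since $a^++a^-\le1-\varepsilon+\varepsilon\mathbf 1_{\mathcal N}$, we have $\mathbb E_\tau[a^++a^-]\le1-\varepsilon/2$. By (1) and Lemma 10, the segment contributes at most $(1-\varepsilon/2)^hX$.

Doob's inequality gives $\Pr_\sigma[\tau<\xi]\le h^{-7}$. Therefore
$$\mathbb E_\sigma(g_\tau-g_\sigma)^2\ge h^{-6}-h^{-7}\ge h^{-6}/2.$$
The squared increments of the martingale $g_s$ over the segments have expected sum at most $1$. So the expected number of segments is at most $2h^6$. ∎

**Lemma 17.** *The searching rounds contribute at most $\bigl(1+O(\varepsilon\log\frac1\varepsilon)\bigr)n2^{-h}X$.*

*Proof.* For a segment starting at $\sigma$, consider the martingale
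$$M_s=\mathbb E_s\Bigl[\frac{a^+}{g_\sigma}+\frac{a^-}{1-g_\sigma}\Bigr],\qquad s\ge\sigma.$$
End the segment at $\xi$, or earlier if $M_s$ reaches $1+h^{-2}$.

Checking the events $\mathcal R,\mathcal L,\mathcal N$ separately gives $\max(M_\xi-1,0)\le(|g_\xi-g_\sigma|+\mathbf 1_{\mathcal N})/\varepsilon$. Round $\sigma$ is not correlated, so $\mathbb E_\sigma|g_\xi-g_\sigma|\le h^{-3}$. Hence $\mathbb E_\sigma\max(M_\xi-1,0)\le2h^{-3}/\varepsilon$. It follows that $M_\sigma<1+h^{-2}$, so $\tau>\sigma$. Doob's inequality also gives
$$\Pr\nolimits_\sigma[\tau<\xi]\le2/(h\varepsilon)\le\varepsilon.\tag{2}$$

Apply Lemma 10 with $c^+=(1+h^{-2})g_\sigma$ and $c^-=(1+h^{-2})(1-g_\sigma)$. The segment contributes at most $(1+O(1/h))2^{-h}X$. It remains to count the segments.

Define
$$u=\Pr\nolimits_\sigma[\mathcal R],\quad m^+=\Pr\nolimits_\sigma[\mathcal R,\ z\text{ not right of }Q],\quad m^-=\Pr\nolimits_\sigma[\mathcal L,\ z\text{ not left of }Q].$$
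If no round after $\sigma$ is left of $Q$, then either $z\in Q$, or $\mathcal R$ holds and $z$ is right of $Q$. Also $g\ge\varepsilon$, and $\mathbb E_\sigma[g\mathbf 1_{\mathcal R}]=\mathbb E_\sigma[g_\xi\mathbf 1_{\mathcal R}]\le g_\sigma u+h^{-3}$. Together with the symmetric argument, this gives
$$A_\sigma^++\varepsilon m^+\le g_\sigma u+2h^{-3},\qquad A_\sigma^-+\varepsilon m^-\le(1-g_\sigma)(1-u)+2h^{-3}.$$
Multiply these inequalities. We have $A_\sigma^\pm\le1$, and $16A_\sigma^+A_\sigma^-\ge1-2\varepsilon^2$ because $\sigma$ is not weak. So
$$(1-2\varepsilon^2)\bigl(1+\varepsilon(m^++m^-)\bigr)\le4u(1-u)+O(h^{-3}).$$
Thus $m^++m^-=O(\varepsilon)$ and $u=1/2+O(\varepsilon)$.

Let $Y$ indicate that $z$ is right of $Q$. Given $\mathcal F_\sigma$, it differs from $\mathbf 1_{\mathcal R}$ with probability at most $m^++m^-$, so it is within $O(\varepsilon)$ of a fair coin. By (2), the $\mathcal F_\tau$-measurable event $\mathcal R\cap\{\tau=\xi\}$ predicts $Y$ with error probability $O(\varepsilon)$.

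Let $H_s\in[0,n]$ be the entropy of the posterior of $z$ at time $s$. This is a supermartingale. Given $\mathcal F_\sigma$, the bit $Y$ is a function of $z$, so data processing and Fano's inequality give
$$H_\sigma-\mathbb E_\sigma H_\tau\ge1-O(\varepsilon\log\tfrac1\varepsilon).$$
The expected number of segments is therefore at most $(1+O(\varepsilon\log\frac1\varepsilon))n$. ∎

### 5.4 Putting Everything Together

*Proof of Theorem 7.* Lemmas 15–17 cover all rounds, so they bound $X^*$. Combine them with Lemma 12, and use $\varepsilon\log\frac1\varepsilon=o(h^{-1/4})$. We obtain
$$X(2^nk)\le(1+h^{-1/4})\,X(k)+(n2^{-h}+h^{-1/4})\,X(2^nk).$$
Choose $n=\lceil2^hh^{-1/8}\rceil$ and put $y=n2^{-h}$, so that $h^{-1/4}\le y^2$ and $y=O(h^{-1/8})$. Since $X(2^nk)$ is finite, rearranging gives $X(2^nk)\le e^{y+O(y^2)}X(k)$.

Iterate this $\lceil(\log k)/n\rceil$ times, starting from $X(1)\le1$. The result is
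$$X(k)\le\exp\Bigl((y+O(y^2))\bigl(\tfrac{\log k}n+1\bigr)\Bigr)\le2\exp\bigl((1+O(h^{-1/8}))2^{-h}\log k\bigr).\qquad∎$$

## A Deferred Proofs from Sections 1 and 2

*Proof of Lemma 6.* If $j\in\{0,d\}$, play a single cell. Otherwise, place a board for $(d-1,j-1)$ between two boards for $(d-1,j)$. Play the middle board, and then play one of the two side boards, chosen by a fair coin.

Pascal's identity gives the number of rounds and the bound on the number of cells. The coin halves the survival probabilities of the rounds in the middle board. Those of the side board are unchanged. ∎

*Proof of Lemma 8.* If $j=0$, the constant weight $1$ costs at most $2r$. Otherwise put $d=(1+\delta/2)\log k$ and define $h$ by $2^h=d/j\ge1/\alpha_0$. For small $\alpha_0$, the bound in Theorem 7 is at most $2e^j$. Also $\lfloor(1+\delta)\log k\rfloor-j\ge(1+\delta/4)d$. Using $j!\le ej(j/e)^j$, we get
$$r\ge\frac{(1+\delta/4)^jd^j}{j!}\ge\frac\delta{4e}\,e^j2^{hj}.$$
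By Hölder's inequality, every random sequence of length at most $r$ satisfies
$$\mathbb E\sum_t\sqrt{P_t^+P_t^-}\le r\Bigl(\frac{2e^j}r\Bigr)^{1/h}\le(8e/\delta)^{1/h}\,2^{-j}r\le2^{1-j}r.$$

If F knows the law of the sequence, it can use the weight $\sqrt{P_t^-/P_t^+}$, clipped to $[1/\Lambda,\Lambda]$, with any weight allowed when both probabilities vanish. Round $t$ then has conditional expected cost at most $2\sqrt{P_t^+P_t^-}+1/\Lambda$.

A deterministic strategy is a table with one weight for each prefix. The tables form a compact convex set, on which the cost of each sequence is convex and continuous. By the minimax theorem, a single table meets the bound on all sequences. ∎

*Proof of Corollary 3.* Fix $c>0$ and a small $\alpha$, and let $N\to\infty$. By Stirling's formula, $J(c\log N,\lceil N^\alpha\rceil)/\log N\to cv$, where $v<1/2$ solves $H(v)=\alpha/c$ and $H$ is the binary entropy.

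Put $y=H(v)/v$, so that $cv=\alpha/y$. As $\alpha\to0$,
$$y=\log(e/v)+o(1)=\log(ecy/\alpha)+o(1)=L+\log L+\log(ec)+o(1).$$
Part 1 follows from Theorem 2 with $c=1\pm\delta$ and $\delta\to0$. Part 2 follows from Theorem 1 with $c=1/3$ and $c=9$.

For part 3, $J(c\log T,S)$ is bounded exactly when $S\le(\log T)^{O(1)}$. If $\log S=O((\log\log T)^2)$, then $j=J(9\log T,S)=O(\log\log T)$. Replacing $9\log T$ by $\frac13\log T$ divides the binomial coefficient by $2^{O(j)}=(\log T)^{O(1)}$. Each increment of $j$ multiplies it by at least $\sqrt{\log T}$, so $O(1)$ increments compensate. ∎

## B Proof of Theorem 4

Fix a forecaster. Let $M$ be the supremum of its expected error over fixed bias sequences with $S$ epochs. We may assume $M\le\sqrt{ST}$. Write $\Delta_p^\pm$ for the positive and negative parts of $\Delta_p$.

We first use the early stopping argument of [QV21]. A final epoch of ones never decreases $\sum_p\Delta_p^+$, and a final epoch of zeros never decreases $\sum_p\Delta_p^-$. So every fixed bias sequence of length $t\le T$ with at most $S-1$ epochs satisfies
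$$\mathbb E[\mathrm{calerr}(t)]\le2M.\tag{3}$$

**The scheme.** Let $m=\lfloor T/S\rfloor$. Divide $[1/4,3/4)$ into $k$ equal intervals, one for each cell. Draw the cells $x_1,\dots,x_{S-1}$, and let $\mathcal I_i$ be the interval of $x_i$. In round $i$, flip an independent fair coin. On heads, output $m$ bits whose bias $q$ is the midpoint of $\mathcal I_i$. On tails, output nothing.

**Each round creates error.** Condition on all cells and coins, and consider a round that outputs bits. Let $\delta_p$ be the change in $\Delta_p$ during this round. For any set $U$ of prediction values,
$$\mathbb E\sum_{t:\,p(t)\in U}|q-p(t)|=\mathbb E\sum_{p\in U}\mathrm{sgn}(q-p)\,\delta_p\le\mathbb E\sum_{p\in U}|\delta_p|,\tag{4}$$
where $t$ ranges over the round. By (3), the right side is at most $4M$. A prediction outside $\mathcal I_i$ is at distance at least $1/(4k)$ from $q$. So the expected number of such predictions is at most $16kM\le m/100$.

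The sum of $b(t)-q$ over the round has expected absolute value at least $\sqrt m/5$, by comparing its second and fourth moments. The steps with $p(t)\notin\mathcal I_i$ form a martingale with second moment at most $m/400$. Hence
$$0.15\sqrt m\le\mathbb E\Bigl|\sum_{t:\,p(t)\in\mathcal I_i}(b(t)-q)\Bigr|\le2\,\mathbb E\sum_{p\in\mathcal I_i}|\delta_p|,$$
where the last step uses (4) with $U=\mathcal I_i$.

Let $e_i^\pm=\sum_{p\in\mathcal I_i}\Delta_p^\pm$ at the end of round $i$. The sum $\sum_{p\in\mathcal I_i}|\delta_p|$ is at most the error in $\mathcal I_i$ before the bits are output plus the error afterwards. Averaging over the coin of round $i$ therefore gives $\mathbb E[e_i^++e_i^-]\ge\sqrt m/28$.

**The error survives.** Condition also on the history through round $i$. Suppose all later cells are larger than $x_i$. Then the sum of those $\Delta_p$ with $p\in\mathcal I_i$ that are currently positive is a submartingale. So the final positive error in $\mathcal I_i$ has expectation at least $e_i^+$. The negative case is symmetric.

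Given $x_1,\dots,x_i$, the later cells are independent of the history through round $i$. The expected final error in $\mathcal I_i$ is thus at least $\rho\sqrt m/28$. The intervals are disjoint, so (3) gives $2M\ge(S-1)\rho\sqrt m/28$. ∎

## C Proof of Theorem 5

### C.1 The Forecaster

The forecaster charges each step to an *account*. An account has a fixed *value* $p$, which is predicted whenever the account is used. Its *balance* is the sum of $b(t)-p$ over its steps. The calibration error is at most the sum of the absolute balances.

Let $D=6\Lambda$, and let $m$ be the power of two in $[T/S,2T/S)$. At *depth* $i=0,\dots,\log m$, set
$$\ell=m/2^i,\qquad u=2^{-i/4}\sqrt m,\qquad\gamma=u/\ell,\qquad w=D\gamma,\qquad\kappa=u\gamma=2^{i/2}.$$
At this depth, time is divided into *windows* of length $\ell$, and cell $x$ is the interval $[(x-1)w,xw)$. At most $1+\sqrt m/6\le k$ cells meet $[0,1]$.

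Each depth has its own accounts and $2D^4$ *boards*. A board is labelled by a parity and a number in $\{0,\dots,D^4-1\}$. It runs the given strategy of F, starting a fresh *instance* after every $r$ rounds.

The forecaster *calls* the windows of depth $0$ in order. A call handles the remaining steps of its window, unless it *aborts*. After an abort, each half of the window that still has steps left is called in turn.

A call first computes the average $\hat q$ of the bits in the preceding window of the same depth, with $\hat q=0$ for the first window. Let $x$ be the cell of $\hat q$. Let $\nu$ be the number of rounds played so far in cell $x$ at this depth.

**Case 1: $\nu<D^4$.** Use the current instance on board $(x\bmod2,\nu)$.

1. *Cover up.* Treat, one at a time, the accounts of this instance that have cell above $x$ and balance above $1$, or cell below $x$ and balance below $-1$. Use each until its absolute balance is at most $1$. Abort if its absolute balance grows by $u/D$ from the start of its treatment. If the call aborts or runs out of steps before all treatments are complete, no round is played.
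2. *Play a round.* Submit $x$ and receive a weight $\lambda$. Open an account for cell $x$ with value $\max(0,\hat q-2\lambda\gamma)$ if $\lambda\ge1$, and $\min(1,\hat q+2\gamma/\lambda)$ otherwise. Use it for the rest of the window. Abort if its balance leaves $(-4u/\lambda,\,4\lambda u)$.

No board receives the same cell twice.

**Case 2: $\nu=D^4$.** The cell is *crowded*. Divide $[(x-2)w,(x+1)w]\cap[0,1]$ evenly by points $y_0<\dots<y_G$, where $G=D^2$. The cell keeps accounts $1,\dots,G$ across calls, and account $n$ has value $y_n$. It also keeps counters $E_n,F_n$, initially $0$. When account $n$ is used and the bit is $b$, update
$$E_n\leftarrow\max(E_n+b-y_n,\,0),\qquad F_n\leftarrow\max(F_n+y_{n-1}-b,\,0),$$
except that $E_G$ and $F_1$ remain $0$.

Put $f_n=E_n-F_n$. Since $f_1\ge0\ge f_G$, some $n$ has $f_n\ge0\ge f_{n+1}$. At each step, randomize between accounts $n$ and $n+1$ so that the expected value of $f$ is zero.

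The two *leaks* of the call are the sum of $y_0-b(t)$ over its steps on account $1$, and the sum of $b(t)-y_G$ over its steps on account $G$. Abort if either leak reaches $u/D$.

Only finitely many prediction values can occur.

### C.2 Counting the Calls

Suppose that steps are selected before their bits are drawn. Let $Z_n$ be the sum of $b(t)-q(t)$ over the first $n$ selected steps. By Hoeffding's lemma, $\exp(8\mu Z_n-8\mu^2n)$ is a supermartingale. So, for $\mu,y>0$ chosen before the first selected step, Ville's inequality gives
$$\Pr[\exists n:\ Z_n\ge y+\mu n]\le e^{-8\mu y},\tag{5}$$
and likewise for $-Z_n$. Taking $y=u/2$ and $\mu=\gamma/2$ gives
$$\Pr\bigl[\max\nolimits_{n\le\ell}|Z_n|\ge u\bigr]\le2e^{-2\kappa}.\tag{6}$$

**Lemma 18.** *The expected number of calls at each depth is $O(S)$.*

*Proof.* Call a window *steady* if it is not the first and the bias has a single value $q$ on it and its predecessor. At most $2S$ windows of each depth are not steady.

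Fix a window. We show that an abort while it is steady forces one of the crossings in (5) or (6). The probabilities of these crossings are bounded without conditioning on steadiness. First, $|\hat q-q|>\gamma$ forces the event in (6) on the preceding window. Now suppose $|\hat q-q|\le\gamma$.

- *Cover-up.* An account in cell $x\pm2n$ has its value on that side of $q$, at distance at least $(2n-1)w-3\Lambda\gamma\ge nw/2$. An abort on it forces (5) with $\mu=nw/2$ and $y=u/D$. The total probability is at most $2\sum_{n\ge1}e^{-4n\kappa}$.
- *New account.* By symmetry, let $\lambda\ge1$, and let $p$ be the account's value. Since $q-p\le3\lambda\gamma$, reaching $4\lambda u$ forces the event in (6). If $p=0$, the balance is never negative. Otherwise $q-p\ge\lambda\gamma$, and reaching $-4u/\lambda$ forces a crossing of probability at most $e^{-32\kappa}$.
- *Leaks.* If $y_0=0$, the first leak is never positive. Otherwise $q-y_0\ge w/2$, and (5) gives probability at most $e^{-4\kappa}$. The second leak is symmetric.

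So a given window is steady and aborts with probability $O(e^{-2\kappa})$. There are at most $S\kappa^2$ windows at this depth, so the expected number of aborts is $O(S)$. Each abort produces at most two calls at the next depth, and depth $0$ has at most $S$ calls. ∎

### C.3 Bounding the Error

Fix a depth, and let $N$ be its number of calls.

**Accounts from Case 1.** Consider the account opened in round $t$ of an instance. When its call ends, its balance lies in $[-4u/\lambda_t-1,\ 4\lambda_tu+1]$. Afterwards it is used only for cover-ups, and never again once its balance is in $[-1,1]$.

Suppose its final balance exceeds $1$. Steps have size at most $1$, so the balance has exceeded $1$ ever since its call ended. A later round of this instance in a smaller cell would have been played only after reducing it. Hence $I_t^+=1$. Similarly, a final balance below $-1$ implies $I_t^-=1$.

A completed treatment decreases the absolute balance. Each call has at most one incomplete treatment, which adds at most $u/D+1$. There are at most $2D^4+N/r$ instances, each of cost at most $\eta r$. The absolute balances therefore sum to at most
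$$4u\eta\,(2D^4r+N)+N(u/D+2).$$

**Accounts from Case 2.** Whichever of accounts $n$ and $n+1$ is used, the sum of the squared counters grows by at most $2f\cdot(b-y_n)+2$, where $f$ belongs to the account used. The random choice is independent of the bit, so the expected growth is at most $2$ per step.

There are at most $N\ell$ steps. There are at most $N/D^4$ crowded cells, and hence at most $2N/D^2$ counters. By Cauchy–Schwarz, the expected sum of the counters is at most $2\sqrt\ell\,\mathbb E[N]/D\le2u\,\mathbb E[N]/D$.

The absolute balances sum to at most the counters, plus the positive parts of the leaks, plus $3w/G$ per step for rounding. The leaks add at most $2N(u/D+1)$, and the rounding adds at most $3Nu/D$.

**Summing over depths.** By Lemma 18 and $r\Lambda^4\le S$, depth $i$ contributes
$$O\bigl(S(\eta+1/\Lambda)\,2^{-i/4}\sqrt m+S\bigr)$$
in expectation. Summing over $i\le\log m$ gives $O\bigl((\eta+1/\Lambda)\sqrt{ST}+S\log T\bigr)$. ∎
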